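# Contractivity of Regularized MPC at Every Horizon: A Classification of Integrator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which actuator layouts keep regularized model predictive control (MPC) contracting at every prediction horizon. We consider plants $x(t+1)=ax(t)+Bu(t)$ with $0<a\le1$, where $B$ has full row rank and pairwise nonparallel columns. The input weight is diagonal, and the regularizers are convex, coordinatewise, and possibly time-varying. A state weight is *admissible* if, with the Riccati terminal weight, the closed loop keeps the factor $a$ for every $a$, input weight, horizon, and regularizer.

For input regularizers, an admissible weight exists if and only if the minimal dependent sets of columns of $B$ are disjoint. If every actuator is redundant, the admissible weights $Q$ are exactly those for which $B^\top QB$ is scaled diagonally dominant. When outputs that determine the state are also regularized, an admissible weight exists if and only if each output is driven by at most two actuators, with equal strength after scaling. For edge-actuated consensus networks, the first existence condition selects the cactus graphs, and the second selects paths and cycles. Outside these classes, for $a=1$, we construct regularizers and periodic disturbances that produce exponentially unstable periodic orbits at all long horizons.

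## I. Introduction

### A. Context and motivation

Shima, Gokhale, Davydov, and Bullo [1] certify contractivity of regularized MPC by linear matrix inequalities (LMIs). One of their case studies is a consensus network with an $\ell_1$ penalty on the edge inputs. Its certificate covers all convex input regularizers, but only one six-node graph at one horizon.

What role does the graph play? Without its local consensus gain, the plant is a bank of integrators. It is nonexpansive in every norm, so any incremental growth is caused by the optimizer. This suggests the following question.

> *For which networks, and more generally for which matrices $B$, can the state weight be chosen so that no horizon and no coordinatewise convex regularizer destroys contraction?*

We answer it by conditions on the linear dependencies and sparsity of the actuators.

### B. Literature review

The conditions in [1] are sufficient, use a Euclidean norm, and grow in size with the horizon. The test for nonsmooth regularizers needs a stable plant. The test for smooth regularizers is guaranteed feasible only for a small smoothness constant. Dynamic multipliers are developed in [2], and multipliers that exploit box constraints in [3]. For smooth problems and long horizons, [4] obtains contraction up to an additive residual. Global asymptotic stability of general constrained linear MPC is undecidable [5], which is a reason to seek exact criteria within a structured class.

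Our sufficient condition rests on a classical truncation argument from the theory of completely accretive operators [6]; see also [7]. Related sensitivity bounds are known for convex network flows [8] and $L^\natural$-convex serial inventory systems [9]. The splitting of a diagonally dominant form into two-variable squares is also known [10]. Non-Euclidean contraction of monotone flow networks is studied in [11], [12].

For the converse, we use the local affine structure of MPC [13] and the matrix-product test of switched systems theory [14]. We know of no earlier necessary and sufficient condition on the actuator layout for closed-loop contraction of MPC.

### C. Contributions

All results use the standing assumptions of Section III.

The first contribution is a contraction guarantee for $A=aI$ in an explicit polyhedral norm, under diagonal dominance (Theorem 1). It holds at every horizon and allows hard constraints on suitable outputs. For smooth input regularizers and $H\ge2$, it gives strict contraction even when $a=1$, for every smoothness constant. Unless $B^\top QB$ is diagonal, Euclidean norms cannot give this horizon-independent guarantee (Corollary 1).

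The second and main contribution is the converse. If a condition on the dependencies among actuators fails, then $\ell_1$ or box-constrained tracking can destroy nonexpansiveness in every norm (Theorem 2). This happens at all long horizons, for all terminal weights, and for all $A$ near $I$. It leads to an exact classification for input regularizers (Theorem 3).

The third contribution is an exact classification when outputs are also regularized (Theorem 4). Here, for $a$ near one, failure already occurs at horizon two with a time-invariant smooth regularizer.

### D. Organization

Sections II and III give preliminaries and the problem setup. Section IV develops the method for the converse results. Section V states the main theorems, Section VI applies them to networks, and Section VII concludes. Longer proofs are in the appendices.

### E. Notation

We write $\|x\|_P^2=x^\top Px$ for $P\succeq0$, $\|\cdot\|$ for the spectral norm of a matrix, and $\rho(\cdot)$ for the spectral radius. The vectors $e_j$ are the unit vectors, and $\mathbf 1$ is the all-ones vector. The columns of $B$ are $b_1,\dots,b_m$, and $B_K$ consists of those indexed by $K$. CCP means convex, closed, and proper. A function is $L$-smooth if its derivative is $L$-Lipschitz.

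## II. Preliminaries

### A. Contraction theory

**Definition 1 (Contraction factor).** The system $x(t+1)=F_t(x(t))+w(t)$ has *factor* $\eta$ in a norm $|\cdot|$ if
$$|F_t(x)-F_t(x')|\le\eta|x-x'|$$
for all $t$ and all $x,x'$ in the domain of $F_t$. It is *nonexpansive* if it has factor one.

Suppose the maps are defined everywhere and $(F_t,w(t))$ is periodic. If $\eta<1$, Banach's theorem gives a periodic orbit that attracts every trajectory exponentially.

We call a periodic orbit *exponentially unstable* if the period map is affine near it and has a linear part of spectral radius greater than one. Such an orbit excludes incremental stability.

**Lemma 1 (Obstruction).** Let $F_t$ and $\bar x(t)$ have period $t_0$. Suppose $F_t$ is affine near $\bar x(t)$, with Jacobian $J(t)$.

1. If some product of the matrices $J(t)$ has spectral radius greater than one, the system is not nonexpansive in any norm.
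2. If $\rho(J(t_0-1)\cdots J(0))>1$, then $\bar x$ is an exponentially unstable periodic orbit for some $t_0$-periodic $w$.

*Proof.* Nonexpansiveness bounds the induced norm of each $J(t)$ by one, which gives 1). For 2), take $w(t)=\bar x(t+1)-F_t(\bar x(t))$. ∎

### B. A maximum principle

The next lemma is the truncation argument of [6] in the form needed here.

**Lemma 2 (Maximum principle).** Let $\mathcal V(\xi)$ be a finite sum of scalar CCP functions, each applied to an entry $\xi_i$ or to a combination $\xi_i\pm\xi_k$. Fix a nonempty index set $S$. Suppose each of $\xi,\xi'$ has finite cost and uniquely minimizes $\mathcal V$ among the vectors that agree with it on $S$. Then
$$\|\xi'-\xi\|_\infty\le\bar d:=\max_{i\in S}|\xi_i'-\xi_i|.$$

*Proof.* Let $d=\xi'-\xi$, and obtain $\tilde d$ by clipping each entry to $[-\bar d,\bar d]$. Clipping is odd, nondecreasing, and 1-Lipschitz. Thus, for each term $f(c^\top\xi)$ of $\mathcal V$, we have $c^\top\tilde d=\tau c^\top d$ for some $\tau\in[0,1]$. Convexity gives
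$$f(c^\top(\xi+\tilde d))+f(c^\top(\xi'-\tilde d))\le f(c^\top\xi)+f(c^\top\xi').$$
Summing gives the same inequality for $\mathcal V$.

On $S$, the vector $\xi'-\tilde d$ agrees with $\xi$, so its cost is at least $\mathcal V(\xi)$. Hence $\mathcal V(\xi+\tilde d)\le\mathcal V(\xi')$. Since $\xi+\tilde d$ agrees with $\xi'$ on $S$, uniqueness gives $\tilde d=d$. ∎

## III. Problem Setup: Coordinatewise Regularized MPC

The plant is $x(t+1)=Ax(t)+Bu(t)+w(t)$, where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is an unmeasured disturbance. As in [1], the controller solves
$$\min_U\ \frac12\sum_{h=1}^H\big(\|x_h\|_Q^2+\|u_h\|_R^2\big)+\frac12\|x_{H+1}\|_{Q_{\rm f}}^2+V_{\rm reg},\tag{1}$$
where $U=[u_1;\dots;u_H]$, $x_1=x$, and $x_{h+1}=Ax_h+Bu_h$. The closed-loop map is $F_t(x)=Ax+Bu_1^*$.

**Assumption 1 (Standing assumption).** The matrix $B$ has rank $n$, and its columns are nonzero and pairwise nonparallel. Moreover, $Q\succ0$, $Q_{\rm f}\succeq0$, and $R=\operatorname{diag}(r_1,\dots,r_m)\succ0$.

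Write the stacked states $[x_2;\dots;x_{H+1}]$ as $\bar Ax+\bar BU$, and let $\bar Q,\bar R$ be the stacked weights. Up to terms independent of $U$, the quadratic part of (1) is
$$U^\top Cx+\tfrac12U^\top DU,\qquad C=\bar B^\top\bar Q\bar A,\quad D=\bar R+\bar B^\top\bar Q\bar B\succ0.$$
For the regularizers below, the optimizer therefore exists and is unique whenever (1) is feasible. The *Riccati terminal weight* is the positive definite solution of the discrete algebraic Riccati equation for $(A,B,Q,R)$.

### A. Case 1: Input regularizers

In this case,
$$V_{\rm reg}=\sum_{h=1}^H\sum_{j=1}^m\ell_j(u_{h,j},t+h),\tag{2}$$
where each $\ell_j(\cdot,t)$ is CCP. This is a subclass of the regularizers in [1, Theorem 2]. It contains the input penalties and input constraints of the numerical studies in [1].

**Example 1 (Sparse or box-constrained tracking).** Let $\varphi$ be $\lambda|\cdot|$ with $\lambda>0$, or the indicator of a compact interval of positive length. In tracking-error coordinates, penalizing the physical inputs by $\varphi$ gives
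$$\ell_j(v,t)=\varphi(v+\sigma_j(t)),\tag{3}$$
where $\sigma(t+1)$ is the reference input at time $t$.

### B. Case 2: Input and output regularizers

Fix an output matrix $E$ of rank $n$ with nonzero rows $E_i$. In this case, we add to (2) the terms
$$\sum_{h=1}^H\sum_i f_i(E_ix_{h+1},t+h),$$
where each $f_i(\cdot,t)$ is CCP. Soft and hard output bounds are examples.

### C. Admissible weights

**Definition 2 (Admissibility).** A weight $Q$ is *admissible* for one of the two cases if the closed loop with $A=aI$ and the Riccati terminal weight has factor $a$ in some norm. This must hold for every $a\in(0,1]$, diagonal $R\succ0$, $H\ge1$, and regularizer of that case. The norm may depend on all these data.

The factor $a$ is the best possible, since the indicator of $\{0\}$ switches every input off.

**Definition 3 (Circuits, dominance, and balance).** Let $s\in\mathbb R^m$ have positive entries.

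1. A *circuit* is a minimal index set $\mathcal C$ of linearly dependent columns of $B$. Its relation $\sum_{j\in\mathcal C}c_jb_j=0$ is unique up to scale, and every $c_j$ is nonzero.
2. A symmetric matrix $M$ is *$s$-dominant* if $M_{jj}s_j\ge\sum_{k\ne j}|M_{jk}|s_k$ for all $j$.
3. A row vector $g$ is *$s$-balanced* if it has at most two nonzero entries and, when it has two, they satisfy $|g_j|s_j=|g_k|s_k$.

By Assumption 1, every circuit has at least three elements. Throughout, we put
$$M:=B^\top QB,\qquad |x|_s:=\min\Big\{\max_j\frac{|y_j|}{s_j}:By=x\Big\}.$$
The polyhedral norm $|x|_s$ is the least peak actuation that produces the displacement $x$.

## IV. Methods: Moves and Their Realization

Suppose some actuators are free now and others are predicted to become free one step later. The controller plans with both groups but applies only the first. The following projections describe this effect.

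**Definition 4 (Moves).** Let $P\succeq0$, and let $S,K$ be disjoint index sets with $B_{S\cup K}^\top PB_{S\cup K}\succ0$. The *move* $T^P_{S,K}$ is the linear map $x\mapsto x+B_Sv_S$, where $(v_S,v_K)$ minimizes
$$\|x+B_Sv_S+B_Kv_K\|_P^2.$$
We write $T^P_{j,K}$ when $S=\{j\}$.

Let $\mathcal T_Q$ be the family of moves with $P=Q$. Let $\mathcal T_E$ be the family with $P=E^\top\Delta E$, where $\Delta\succeq0$ is diagonal. A family is *expanding* if some finite product of its members has spectral radius greater than one.

### A. Consequences of nonexpansion

**Proposition 1 (Circuit conditions).** If $\mathcal T_Q$ is not expanding, then every circuit satisfies
$$c_jc_kM_{jk}\le0\quad(j\ne k\text{ in }\mathcal C),\qquad M_{jk}=0\quad(j\in\mathcal C,\ k\notin\mathcal C).\tag{4}$$

**Proposition 2 (Balance condition).** If $\mathcal T_E$ is not expanding, then there is an $s$ for which every row of $EB$ is $s$-balanced.

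The proofs are in Appendix A.

### B. Realization by MPC

**Proposition 3 (Realization in Case 1).** Let $T_k=T^Q_{S_k,K_k}$ for $k=1,\dots,q$, and let $\theta>0$. There exist $N\ge3$ and $\delta>0$, depending only on $B,Q,R,\theta$ and the moves, with the following property.

Let $H\ge N$, $Q_{\rm f}\succeq0$, and $\|A-I\|\le\delta$, and let $\varphi$ be as in Example 1. Then there are $qH$-periodic sequences $\sigma,\bar x$ such that, under (3), each $F_t$ is affine near $\bar x(t)$. Its Jacobian $J_k$ at time $(k-1)H$ satisfies
$$\|J_k-T_k\|\le\theta,\qquad\operatorname{range}(J_k-A)\subseteq\operatorname{range}B_{S_k}.$$
At every other time of the period, the Jacobian is $A$.

**Proposition 4 (Realization in Case 2).** Let $A=aI$ with $a\in(0,1]$. Suppose $T_1,\dots,T_q\in\mathcal T_E$ satisfy $a^q\rho(T_q\cdots T_1)>1$. For every $H\ge2$ and all weights in Assumption 1, some time-invariant Case 2 regularizer and some $q$-periodic disturbance produce an exponentially unstable periodic orbit. The functions $\ell_j,f_i$ can be chosen even, convex, and $L$-smooth for some $L$.

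The proofs are in Appendix B.

## V. Main Results: Contractivity at Every Horizon

Table I summarizes the classification.

**Table I.** Existence of an admissible state weight.

| Case | Necessary and sufficient condition | Edge-actuated consensus graphs |
|---|---|---|
| 1 | The circuits of $B$ are pairwise disjoint (Theorem 3) | Cactus graphs |
| 2 | The rows of $EB$ are $s$-balanced for a common $s$ (Theorem 4) | Paths and cycles |

### A. A horizon-independent certificate

**Theorem 1 (Contractivity under dominance).** Let $A=aI$ with $a\in(0,1]$, and let $M$ be $s$-dominant. Suppose $Q_{\rm f}$ is the Riccati terminal weight, or $B^\top Q_{\rm f}B$ is $s$-dominant. In Case 2, suppose also that every row of $EB$ is $s$-balanced.

1. For every horizon and regularizer, the closed loop has factor $a$ in $|\cdot|_s$.
2. In Case 1, let $H\ge2$ and let every $\ell_j(\cdot,t)$ be $L$-smooth. Put $\Omega=2(R+LI)$, and let $\eta$ be the norm of $(I+B\Omega^{-1}B^\top Q)^{-1}$ induced by $|\cdot|_s$. Then $\eta<1$, and the closed loop has factor $a\eta$.

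The proof is in Appendix C. With hard output constraints, part 1 compares feasible states; it does not assert recursive feasibility.

**Corollary 1 (Failure of Euclidean norms).** Suppose $M$ is not diagonal, and fix $R$. There exist $N$ and $\delta>0$ such that the following holds whenever $H\ge N$, $Q_{\rm f}\succeq0$, and $A=aI$ with $1-\delta\le a\le1$. For some Case 1 regularizer, the closed loop is not nonexpansive in any norm $\|\cdot\|_P$.

*Proof.* Say $M_{12}\ne0$, and let $Y=\operatorname{span}(b_1,b_2)$. On $Y$, the moves $T^Q_{1,\emptyset}$ and $T^Q_{1,\{2\}}$ project along $b_1$ onto different lines. Their only common invariant line is therefore $\mathbb Rb_1$. Exchanging the indices gives two more moves, and the four have no common invariant line.

Suppose the claim fails. Apply Proposition 3 to these four moves with $\theta\to0$. The Jacobians preserve $Y$. Restrict the corresponding quadratic forms to $Y$, normalize them, and pass to a convergent subsequence. The limit is a nonzero positive semidefinite form that none of the four moves increases.

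Its null space is invariant under the moves, so the form is positive definite. But a nonexpansive projection in an inner product space is orthogonal, and is thus determined by its kernel. This is a contradiction. ∎

In this regime, the LMI of [1, Theorem 2] is infeasible, even when Theorem 1 gives a factor $a<1$.

### B. Case 1: Input regularizers

**Theorem 2 (Loss of contraction).** Suppose some circuit violates (4). There exist $N$ and $\delta>0$, depending only on $B,Q,R$, such that the following holds. Let $H\ge N$, $Q_{\rm f}\succeq0$, and $\|A-I\|\le\delta$, and let $\varphi$ be as in Example 1.

1. For some periodic $\sigma$, the closed loop under (3) is not nonexpansive in any norm.
2. If also $\|A^{H-1}-I\|\le\delta$, as is the case for $A=I$, then this closed loop has an exponentially unstable periodic orbit for some periodic disturbance.

*Proof.* Proposition 1 gives moves with $\rho(T_q\cdots T_1)>1$. By continuity, there is $\theta>0$ such that $\rho(\Phi J_q\cdots\Phi J_1)>1$ whenever $\|J_k-T_k\|\le\theta$ and $\|\Phi-I\|\le\theta$. Apply Proposition 3, decreasing $\delta$ so that $\delta\le\theta$. Lemma 1 gives 1) with $\Phi=I$ and 2) with $\Phi=A^{H-1}$. ∎

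**Theorem 3 (Classification for input regularizers).**

1. An admissible weight for Case 1 exists if and only if the circuits of $B$ are pairwise disjoint.
2. Suppose every actuator is redundant, meaning that each column belongs to a circuit. Then $Q$ is admissible for Case 1 if and only if $B^\top QB$ is $s$-dominant for some $s$.

*Proof.* Let $Q$ be admissible. By Theorem 2 with $A=I$, every circuit satisfies (4). Suppose distinct circuits $\mathcal C,\mathcal C'$ intersect. The relation of $\mathcal C'$ reads
$$\sum_{j\in\mathcal C'\cap\mathcal C}c_j'b_j=-\sum_{k\in\mathcal C'\setminus\mathcal C}c_k'b_k.$$
The two sides are $Q$-orthogonal by (4), so both vanish. Since $\mathcal C'\cap\mathcal C$ is a nonempty proper subset of $\mathcal C'$, this contradicts minimality.

Now suppose the circuits are disjoint. Rescaling columns by nonzero numbers preserves the existence of an $s$ for which $M$ is $s$-dominant. We may therefore assume that every circuit has $c_j=1$. The indicator vectors of the circuits then span $\ker B$.

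Let $M_0$ be block diagonal, with block $|\mathcal C|I-\mathbf 1\mathbf 1^\top$ for each circuit and block $1$ for each other column. It is $\mathbf 1$-dominant, and $\ker M_0=\ker B$. With $B^\dagger$ the pseudoinverse, $Q=(B^\dagger)^\top M_0B^\dagger$ is positive definite and satisfies $B^\top QB=M_0$. Theorem 1 completes the proof of 1).

For 2), use the same scaling for an admissible $Q$. Each $j$ lies in a circuit $\mathcal C$, and $\sum_{k\in\mathcal C}M_{jk}=0$. Then (4) gives $M_{jj}=\sum_{k\ne j}|M_{jk}|$. The converse is Theorem 1. ∎

### C. Case 2: Input and output regularizers

**Theorem 4 (Classification with output regularizers).** An admissible weight for Case 2 exists if and only if the rows of $EB$ are $s$-balanced for a common $s$. More precisely:

1. If such an $s$ exists, every $Q=E^\top\Delta E$ with diagonal $\Delta\succ0$ is admissible.
2. Otherwise, there is $a_0\in(0,1)$, depending only on $B,E$, with the following property. For $A=aI$ with $a\in(a_0,1]$, every $H\ge2$, and all weights in Assumption 1, some time-invariant smooth Case 2 regularizer and some periodic disturbance produce an exponentially unstable periodic orbit.

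*Proof.* If $g$ is $s$-balanced, then $g^\top g$ is $s$-dominant. Nonnegative combinations preserve dominance, so Theorem 1 gives 1). For 2), Proposition 2 gives a product of $q$ moves with spectral radius $\bar\rho>1$. Apply Proposition 4 with $a_0=\bar\rho^{-1/q}$. ∎

## VI. Case Studies

### A. Edge-actuated consensus networks

Let $G$ be a connected simple graph with $n+1$ nodes, incidence matrix $B_G$, and Laplacian $L_G$. Let the deviation $z$ of the node values from their average satisfy
$$z(t+1)=(aI-\varepsilon\alpha L_G)z(t)+\varepsilon B_Gu(t),\qquad\varepsilon>0.$$
For $a=1$, this is the model of [1, Section VI-C]. Write $z=Ex$ with $E=[I_n;-\mathbf 1^\top]$. Then $EB=\varepsilon B_G$, the matrix $B$ satisfies Assumption 1, and $A=aI$ when $\alpha=0$. The *standard weight*, used in [1], is $Q=E^\top E$.

**Corollary 2 (Classification of graphs).** Let $\alpha=0$.

1. An admissible weight for Case 1 exists if and only if $G$ is a *cactus*, meaning that each edge lies on at most one cycle.
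2. If $G$ is not a tree, the standard weight is admissible for Case 1 if and only if $G$ is a cycle.
3. An admissible weight for Case 2 exists if and only if $G$ is a path or a cycle. The standard weight is then admissible. On every other graph, Theorem 4(2) holds with $a_0=2^{-1/3}$ and period three.

*Proof.* The circuits are the cycles of $G$, which gives 1).

For the standard weight, $M=\varepsilon^2B_G^\top B_G$. This matrix is $\mathbf 1$-dominant on a cycle. Any other graph in 2) has an edge outside some cycle that meets an edge of that cycle. The corresponding entry of $M$ is $\pm\varepsilon^2$, which violates (4).

Finally, the rows of $B_G$ can be balanced exactly when every degree is at most two. At a node of larger degree, the three-move product in the proof of Proposition 2 has eigenvalue two. ∎

**Example 2 (Two cycles sharing an edge).** Take the cycle $1234$ with chord $13$. Apply the moves whose pairs $(j,K)$ are
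$$(34,\{23,41\}),\quad(13,\{12,41\}),\quad(34,\{12,23\}),\quad(23,\{12,41\}).$$
Each pair forms a spanning tree, so the moves do not depend on $Q$. They act on $z$ by
$$(1,-1,0,0)\mapsto(1,-1,1,-1)\mapsto(2,-1,0,-1)\mapsto(2,-1,-1,0)\mapsto(2,-2,0,0).$$
Each move is the first step of a plan that removes the perturbation completely. Together, the four moves double it.

**Example 3 (The network of [1]).** In the six-node graph of [1], the cycles $125$ and $2365$ share an edge. Let $a=1$, and fix any $Q\succ0$ and diagonal $R\succ0$. Theorem 2(1) applies to its sparse tracking controller for all sufficiently small $\alpha\ge0$, all sufficiently long horizons, and all terminal weights. The LMI of [1, Theorem 2] is then infeasible. This does not conflict with the certificate reported there for $\alpha=0.1$ and $H=10$.

**Example 4 (No fixed leak suffices in Case 2).** Take the complete graph on $2k$ nodes, $k\ge2$. The move with $S=\{23,45,\dots\}$ and $K=\{12,34,\dots\}$ sends $z=e_1-e_{2k}$ to $(1,-1,\dots,1,-1)$. Next, let $S$ consist of all edges $\{i,i+2\}$, and let $K$ consist of the edge $\{1,2k\}$. This move sends the result to $kz$. Thus Proposition 4 applies, with period two, for every $a\in(k^{-1/2},1]$.

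**Remark 1 (Horizon one).** The restriction $H\ge2$ is needed. Let $\alpha=0$, $H=1$, and $Q_{\rm f}=E^\top E$, and let the regularizers be differentiable. Optimality gives
$$r_ju_j+\ell_j'(u_j)=-\varepsilon(B_G^\top p)_j,\qquad p_i=z_i^++f_i'(z_i^+).$$
For differences of two solutions, $\operatorname{sgn}\Delta p=\operatorname{sgn}\Delta z^+$. Hence $(B_G^\top\operatorname{sgn}\Delta z^+)_j\Delta u_j\le0$ for each $j$, and so $\|\Delta z^+\|_1\le a\|\Delta z\|_1$ on every graph. This is the familiar $\ell_1$ principle for monotone flow networks [11]. One more step of prediction makes the topology matter.

### B. Node-actuated networks

Let $A=aI$ and $B=I$. Let the outputs be the positions $x_i$ and the spacings $x_i-x_k$ along the edges of any graph. Every row of $EB$ is $\mathbf 1$-balanced. Theorem 4(1) therefore covers convex velocity, position, and spacing penalties on every graph. The restriction to paths and cycles in Corollary 2 comes from placing the actuators on the edges.

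## VII. Conclusion

For integrator plants with a common leak and coordinatewise convex regularizers, we determined exactly which actuator layouts admit a state weight that preserves the open-loop factor at every horizon.

The positive results require $A=aI$. The unstable orbits use specially constructed regularizers or references, together with periodic disturbances, and we have not estimated $N$ or $\delta$. When some actuator belongs to no circuit, Theorem 3 decides whether an admissible weight exists but does not describe all such weights. In particular, we do not determine the trees on which the standard weight is admissible for Case 1.

## Appendix A: Proofs of Propositions 1 and 2

Write $x\leadsto x'$ if some product of moves sends $x$ to $x'$. If $x\leadsto\mu x$ with $x\ne0$ and $|\mu|>1$, the family is expanding.

Rescaling columns by nonzero numbers does not change the moves. Also, $T^P_{S,K}$ annihilates the columns indexed by $S$ and fixes those indexed by $K$.

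### A. Proof of Proposition 1

We omit the superscript $Q$. Fix a circuit, scaled so that $\sum_{i\in\mathcal C}b_i=0$. Write vectors in its span $Y$ as $\sum_{i\in\mathcal C}y_ib_i$, where $y$ is determined up to a multiple of $\mathbf 1$.

*Step 1: Copying coefficients.* For distinct $j,l\in\mathcal C$, the columns indexed by $\mathcal C\setminus\{l\}$ form a basis of $Y$. Thus $T_{j,\mathcal C\setminus\{j,l\}}$ acts on $Y$ by $y_j\leftarrow y_l$.

Copying $y_l$ to every entry except $j$ gives $(y_j-y_l)b_j$. To pass from $b_j$ to $b_k$, copy entry $j$ to entry $k$, and then copy a third, zero entry to entry $j$. Further copying creates any nonzero indicator vector. Hence
$$\sum_i y_ib_i\leadsto(y_j-y_l)b_k,\qquad b_k\leadsto\sum_{i\in S}b_i,\tag{5}$$
for all $k\in\mathcal C$ and nonempty $S\subseteq\mathcal C$.

*Step 2: Signs within the circuit.* Suppose $M_{jk}>0$ for distinct $j,k\in\mathcal C$. Applying $T_{j,\emptyset}$ and then (5) gives
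$$b_k\leadsto b_k-\frac{M_{jk}}{M_{jj}}b_j\leadsto\Big(1+\frac{M_{jk}}{M_{jj}}\Big)b_k.$$
This contradicts nonexpansion and proves the first part of (4).

*Step 3: No other column lies in $Y$.* Suppose $b_k=\sum_{i\in\mathcal C}\beta_ib_i$ with $k\notin\mathcal C$. Since $b_k\ne0$, the vector $\beta$ is nonconstant. If $\beta_i>\beta_{i'}$, then $b_k$ and the columns indexed by $K=\mathcal C\setminus\{i,i'\}$ form a basis of $Y$. The move $T_{k,K}$ makes entries $i$ and $i'$ equal, so it acts by
$$y\leftarrow y+\frac{y_{i'}-y_i}{\beta_i-\beta_{i'}}\,\beta.\tag{6}$$
Let $\beta_j$ and $\beta_l$ be a largest and a smallest entry.

- If $\beta_l<\beta_{i'}<\beta_j$ for some $i'$, take $i=j$ and $y=e_{i'}$. After (6), we have $y_j-y_l=(\beta_j-\beta_l)/(\beta_j-\beta_{i'})>1$.
- Otherwise, $\beta$ takes two values. Each occurs at least twice, since $b_k$ is parallel to no other column. Choose $i\ne j$ and $i'\ne l$ with $\beta_i=\beta_j$ and $\beta_{i'}=\beta_l$, and take $y=e_j+e_{i'}$. After (6), we have $y_j-y_l=2$.

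In both cases, (5) creates the initial $y$ from $b_j$ and turns the result into $\mu b_j$ with $\mu>1$. This is a contradiction.

*Step 4: Orthogonality.* Suppose $M_{ik}\ne0$ with $i\in\mathcal C$ and $k\notin\mathcal C$. The $Q$-orthogonal projection $\sum_j\beta_jb_j$ of $b_k$ onto $Y$ is nonzero. Choose $j,l$ with $\gamma:=\beta_l-\beta_j\ne0$.

Consider vectors $b_k+\sum_jy_jb_j$. Since $b_k\notin Y$, we may add $k$ to the second index set of any copying move. The resulting move copies the same coefficient and leaves $b_k$ unchanged. In contrast, $T_{j,\mathcal C\setminus\{j,l\}}$ equalizes entries $j,l$ of $y+\beta$, so it acts by $y_j\leftarrow y_l+\gamma$.

Start from $y=0$ and alternate this operation with $y_l\leftarrow y_j$, for $\nu$ rounds. We obtain $y_j=y_l=\nu\gamma$, while a third entry is still zero. Copying as in Step 1 gives $b_k\leadsto b_k+\nu\gamma b_i$. Applying $T_{k,\emptyset}$ and then $T_{i,\{k\}}$ yields
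$$b_k\leadsto\nu\gamma\Big(b_i-\frac{M_{ik}}{M_{kk}}b_k\Big)\leadsto-\nu\gamma\frac{M_{ik}}{M_{kk}}b_k.$$
For large $\nu$, this contradicts nonexpansion. ∎

### B. Proof of Proposition 2

Put $\Gamma=EB$.

*Step 1: The scaling.* Suppose $\Gamma_{ij}\Gamma_{ik}\ne0$ with $j\ne k$. Apply $T^P_{k,\emptyset}$ with $P=E_i^\top E_i$, and then $T^P_{j,\{k\}}$ with $P=E^\top E$. This gives
$$b_j\leadsto b_j-\frac{\Gamma_{ij}}{\Gamma_{ik}}b_k\leadsto-\frac{\Gamma_{ij}}{\Gamma_{ik}}b_k.\tag{7}$$
For each such triple, draw an arc from $j$ to $k$ with gain $|\Gamma_{ij}/\Gamma_{ik}|$. By nonexpansion, the product of gains along any closed walk is at most one. Reversing the walk shows that it equals one.

In each connected component, fix a root and let $s_k$ be the gain of any walk from the root to $k$. Then $|\Gamma_{ij}|s_j=|\Gamma_{ik}|s_k$ whenever both entries are nonzero.

*Step 2: At most two entries per row.* Suppose row $i$ has three nonzero entries. Renumber and rescale the columns so that $\Gamma_{i1}=\Gamma_{i2}=\Gamma_{i3}=1$. By (7), $b_j\leadsto-b_k$ for distinct $j,k\le3$.

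Let another row $i'$ have entries $g_1,g_2,g_3$ in these columns, with $g_1\ne g_2$. Take $P=E_i^\top E_i+E_{i'}^\top E_{i'}$. The minimization defining $T^P_{1,\{2\}}$ sets both outputs to zero. On $y_1b_1+y_2b_2+y_3b_3$, this move therefore acts by
$$y_1\leftarrow\mu y_3,\qquad\mu=\frac{g_2-g_3}{g_1-g_2}.\tag{8}$$

Suppose some row has three distinct values in these columns. Number them so that $g_1$ lies between the other two. Then $|\mu|>1$, and
$$b_3\leadsto b_3+\mu b_1\leadsto\mu b_1\leadsto-\mu b_3,$$
which is a contradiction.

Otherwise, each nonconstant triple has one exceptional entry, different from two equal entries. Since $E$ is injective, each pair of the three columns is distinguished by some row. At least two indices, say $1$ and $2$, therefore occur as exceptional entries.

By (8) and its symmetric version, the operations $y_1\leftarrow-y_3$ and $y_2\leftarrow-y_3$ are available. Row $i$ alone gives $y_3\leftarrow-y_1-y_2$. The product of these three moves sends $y$ to $(-y_3,-y_3,2y_3)$, so it doubles $x^*=2b_3-b_1-b_2$. A row with exceptional entry $2$ takes the value $g_1-g_2\ne0$ on $x^*$. Hence $x^*\ne0$, and we again have a contradiction. ∎

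## Appendix B: Proofs of Propositions 3 and 4

### A. Proof of Proposition 3

*Step 1: A restricted quadratic problem.* Fix a move $T=T^Q_{S,K}$ and a set $K_0$ for which $B_{K_0}$ is invertible. For $3\le N\le H$, declare the following inputs *free*: those in $S$ at stage $1$, in $K$ at stage $2$, and in $K_0$ at stage $N$. All other inputs are *frozen*.

Consider (1) without a regularizer and with the frozen inputs set to zero. Write its optimal second state as $Jx$. Clearly, $\operatorname{range}(J-A)\subseteq\operatorname{range}B_S$. After minimizing over $u_N$ and dropping a constant, twice the cost is
$$\|u_1\|_R^2+\|u_2\|_R^2+\|x_2\|_Q^2+\sum_{h=3}^N\|x_h\|_Q^2+\|x_N\|_Z^2\tag{9}$$
for some $Z\succeq0$.

The stage-$N$ input $-B_{K_0}^{-1}Ax_N$ makes every later state zero. For $\|A\|\le2$, this gives
$$0\preceq Z\preceq4\|R\|\,\|B_{K_0}^{-1}\|^2I.\tag{10}$$
The bound does not depend on $N$, $H$, or $Q_{\rm f}$.

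At $A=I$, the quadratic form (9) divided by $N-2$ converges to $\|x+B_Sv_S+B_Kv_K\|_Q^2$ as $N\to\infty$, uniformly over (10). The limit is positive definite in $(v_S,v_K)$. We can thus fix $N$ such that $\|J-T\|\le\theta/2$ for all $q$ moves and all $Z$ in (10).

For this $N$, the matrix $J$ is continuous in $(A,Z)$. By compactness, there is $\delta\in(0,1/2]$ such that $\|J-T\|\le\theta$ whenever $\|A-I\|\le\delta$.

*Step 2: Enforcing the pattern.* For either choice of $\varphi$, there are $v_0$, $\gamma$, and $\kappa>0$ such that $\varphi$ has slope $\gamma$ on $(v_0,v_0+\kappa)$ and
$$[\gamma-2\kappa,\gamma]\subseteq\partial\varphi(v_0).$$
Let $\chi=[\chi_1;\dots;\chi_H]$ be the indicator vector of the free inputs. Let $\beta\in(0,\kappa)$ be a small number, fixed in Step 3. At the time $t_k=(k-1)H$ assigned to the move, set
$$g=(\gamma-\kappa)\mathbf 1+\kappa\chi,\qquad\bar U=-D^{-1}g,\qquad\sigma(t_k+h)=v_0\mathbf 1+\beta\chi_h-\bar u_h$$
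for $h=1,\dots,H$. The $q$ windows are disjoint, so these formulas define a $qH$-periodic $\sigma$.

At $x=0$, the input $\bar U$ is optimal, since $D\bar U+g=0$ and $g\in\partial V_{\rm reg}(\bar U)$. Each free input lies strictly inside the affine piece of $\varphi$. Each frozen input lies at $v_0$, with a multiplier in the interior of $\partial\varphi(v_0)$.

For small $x$, add to $\bar U$ the optimizer of the restricted problem in Step 1. This leaves the free multipliers and the frozen inputs unchanged, and changes the other quantities only slightly. The optimality conditions therefore still hold. Thus $F_{t_k}$ is affine near $\bar x(t_k):=0$, with Jacobian $J$.

*Step 3: The remaining times.* Let $t=t_k+h-1$ with $2\le h\le H$. By the formula for $D$, block $h$ of $D\bar U+g=0$ reads
$$R\bar u_h+B^\top p+g_h=0$$
for some $p\in\mathbb R^n$. The columns that are free at stage $h$ are independent, so there is $\pi$ with $b_j^\top\pi=1$ on those columns.

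Put $u^\circ=\bar u_h-\beta\chi_h$ and $p^\circ=p+\tau\pi$. Then $u^\circ+\sigma(t+1)=v_0\mathbf 1$, and
$$-Ru^\circ-B^\top p^\circ=g_h+\beta R\chi_h-\tau B^\top\pi.\tag{11}$$
Choose $0<\tau<\kappa$ with $\tau\|B^\top\pi\|_\infty<\kappa$, and then $\beta$ with $\beta\|R\|<\tau$. There are finitely many free sets, so one choice serves all stages. Every entry of (11) now lies in $(\gamma-2\kappa,\gamma)$.

Let $V$ be the optimal cost from stage $2$ onward in the problem at time $t$. It is finite and strongly convex, since it contains $\frac12\|x_2\|_Q^2$. It is also continuously differentiable: it equals a quadratic minus the conjugate of a strongly convex CCP function, evaluated at a linear function of $x_2$. Hence $\nabla V(\xi)=p^\circ$ for some $\xi$.

Set $\bar x(t)=A^{-1}(\xi-Bu^\circ)$. For all $x$ near $\bar x(t)$, the entries of $-Ru^\circ-B^\top\nabla V(Ax+Bu^\circ)$ lie in $\partial\varphi(v_0)$. Thus $u^\circ$ is the optimal first input there, and the Jacobian is $A$. ∎

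### B. Proof of Proposition 4

*Step 1: Approximating the moves.* For diagonal $W_h,\Delta_h\succeq0$, consider the auxiliary regularizer
$$\frac12\sum_{h=1}^H\big(\|u_h\|_{W_h}^2+\|Ex_{h+1}\|_{\Delta_h}^2\big).\tag{12}$$
Fix $T=T^P_{S,K}$ with $P=E^\top\Delta E$. Take $\Delta_2=\nu\Delta$ and all other $\Delta_h=0$. Give zero weight to the inputs in $S$ at stage $1$ and in $K$ at stage $2$. Let all other input weights tend to infinity, which forces those inputs to zero.

Next, divide the cost by $\nu$ and let $\nu\to\infty$. The limit is
$$\tfrac12\|a^2x+aB_Sv_S+B_Kv_K\|_P^2,$$
which is positive definite in $(v_S,v_K)$. The closed-loop matrix therefore tends to $aT$. We can thus fix $q$ finite sets of weights in (12) whose closed-loop matrices satisfy $\rho(J_q\cdots J_1)>1$.

*Step 2: Separating the predicted values.* Start from $\ell_j(v)=f_i(v)=cv^2/2$, for which the predictions are linear in $x$. We claim that, for large $c$ and each $j$, the $H$ functionals $x\mapsto u_{h,j}$ are nonzero and distinct up to sign. We claim the same for $x\mapsto E_ix_{h+1}$, for each $i$.

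These are open conditions. It suffices to check them for the limiting cost $\frac12\sum_h(u_h^\top u_h+x_{h+1}^\top E^\top Ex_{h+1})$. Choose state coordinates with $E^\top E=I$. The optimality conditions are
$$u_h=-B^\top p_{h+1},\qquad p_h=x_h+ap_{h+1},\qquad p_{H+2}=0.$$
Let $x$ be an eigenvector of $BB^\top$, with eigenvalue $\lambda>0$. Then $x_h=\alpha_hx$ and $p_h=\pi_hx$ solve these conditions and the dynamics if
$$\pi_h=\alpha_h+a\pi_{h+1},\qquad a\alpha_h=\alpha_{h+1}+\lambda\pi_{h+1}.$$

Run this recursion backward from $\alpha_{H+1}>0$ and $\pi_{H+2}=0$, and normalize so that $\alpha_1=1$. All other terms are positive. Since $a\le1$, we have $\alpha_h>\alpha_{h+1}$, and backward induction gives $\pi_h>\pi_{h+1}$. Finally,
$$u_{h,j}=-\pi_{h+1}b_j^\top x,\qquad E_ix_{h+1}=\alpha_{h+1}E_ix.$$
Choosing an eigenvector with $b_j^\top x\ne0$, or with $E_ix\ne0$, proves the claims.

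Fix such a $c$. Choose $(x^1,\dots,x^q)$ outside finitely many hyperplanes so that, for each input and each output, its $qH$ predicted values have distinct nonzero absolute values.

*Step 3: Prescribing the curvatures.* Consider one input or output. Near each of its predicted values $v$, draw a short line segment through $(v,cv)$. Give it the slope assigned to that coordinate, stage, and move in Step 1.

Since $c>0$, sufficiently short segments extend to an odd, nondecreasing, continuous, piecewise linear function with finitely many pieces. Let $\ell_j$, or $f_i$, be its primitive. This function is even, convex, and $L$-smooth for some $L$.

The first derivatives at the predicted values are unchanged, so the predictions from each $x^k$ remain optimal. Near them, the optimality equation is affine, with the curvatures in (12). Thus the time-invariant closed-loop map is affine near $x^k$, with Jacobian $J_k$. Apply Lemma 1 with $\bar x(k-1)=x^k$. ∎

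## Appendix C: Proof of Theorem 1

Rescale the inputs so that $s=\mathbf 1$. This multiplies column $j$ of $B$ by $s_j$, and multiplies $r_j$ and the smoothness constant of $\ell_j$ by $s_j^2$. Rescaling $\Omega$ accordingly leaves $B\Omega^{-1}B^\top$ unchanged.

*Part 1.* Let $x,x'$ be feasible, and put $\bar d=|x'-x|_s$. Choose $y_1,y_1'$ with $By_1=x$, $By_1'=x'$, and $\|y_1'-y_1\|_\infty=\bar d$. Define $y_{h+1}=ay_h+u_h$, so that $x_h=By_h$. For fixed $y_1$, minimizing over $U$ is equivalent to minimizing over $y_2,\dots,y_{H+1}$.

By dominance, all coefficients in
$$y^\top My=\sum_{j<k}|M_{jk}|\big(y_j+\operatorname{sgn}(M_{jk})y_k\big)^2+\sum_j\Big(M_{jj}-\sum_{k\ne j}|M_{jk}|\Big)y_j^2$$
are nonnegative. Suppose first that $B^\top Q_{\rm f}B$ is dominant, so that it has the same kind of expansion.

Each input cost is a CCP function of $y_{h+1,j}-ay_{h,j}$. By balance, each output cost is a CCP function of $y_{h+1,j}$ or $y_{h+1,j}\pm y_{h+1,k}$. In the variables $\xi_h=y_h/a^{h-1}$, the objective therefore has the form in Lemma 2. For the difference $d_h=y_h'-y_h$ of the two optimal sequences, we obtain
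$$\|d_h\|_\infty\le a^{h-1}\bar d,\qquad h=1,\dots,H+1.\tag{13}$$
Since $F_t(x')-F_t(x)=Bd_2$, the factor is $a$.

Now let $Q_{\rm f}$ be the Riccati terminal weight. Append $k$ unregularized stages to the horizon and use zero terminal cost. The same argument gives (13). Eliminating the appended stages gives (1) with terminal weight $P_k$, the $k$th Riccati iterate from zero.

Because $(A,B)$ is controllable and $Q,R\succ0$, we have $P_k\to Q_{\rm f}$ [15]. The objectives are uniformly strongly convex and differ only in convergent quadratic terms. Their minimizers therefore converge, and (13) passes to the limit.

*Part 2.* Subtract the stationarity equations with respect to $y_2$ for the two solutions. This gives
$$W_1(d_2-ad_1)-aW_2(d_3-ad_2)+Md_2=0.$$
Here the diagonal matrices $W_1,W_2$ contain difference quotients of the derivatives of the full input costs, so $0\preceq W_h\preceq\Omega/2$. Rearranging gives
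$$(\Omega+M)d_2=aW_1d_1+aW_2d_3+(\Omega-W_1-a^2W_2)d_2.$$
By (13), the right side equals $\Omega z$ for some $z$ with $\|z\|_\infty\le a\bar d$. Hence
$$Bd_2=B(I+\Omega^{-1}M)^{-1}z=(I+B\Omega^{-1}B^\top Q)^{-1}Bz,$$
which gives the factor $a\eta$.

It remains to prove $\eta<1$. Let $\|z\|_\infty\le1$ and $d+\Omega^{-1}Md=z$. At an index maximizing $|d_j|$, dominance gives $d_j(Md)_j\ge0$. Thus $\|d\|_\infty\le1$.

Let $S=\{j:|d_j|=1\}$. For $j\in S$,
$$0\ge\Omega_{jj}(d_jz_j-1)=d_j(Md)_j\ge\sum_{k\ne j}|M_{jk}|(1-|d_k|)\ge0.$$
Hence $(Md)_j=0$, and $M_{jk}=0$ for $k\notin S$. Let $d^S$ agree with $d$ on $S$ and vanish elsewhere. Then $(d^S)^\top Md^S=0$, so $Bd^S=0$ because $Q\succ0$. Consequently,
$$|Bd|_s\le\|d-d^S\|_\infty<1.$$
The number $\eta$ is the maximum of $|Bd|_s$ over the compact set $\|z\|_\infty\le1$, so $\eta<1$. ∎
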